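\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oW}{\overline{W}}

\begin{document}
\title{Stability and Queuing Bounds for TCP Compound\\ and Other Window Rules in a Flow-Level Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average window size of TCP Compound under random losses is known for a single connection with a fixed round trip time (RTT). We study networks in which the connections create their own RTTs. Files arrive as Poisson processes, each file runs its own random window process, buffers are unlimited, and the current windows determine the rates and queuing delays through the Mo--Walrand equations. We allow any window rule that ignores the value of the RTT, and any rule with bounded windows that ignores it above some threshold. The second class contains TCP Compound with its delay-based component, when windows are bounded integers and the propagation delay is known. File sizes need only have a finite mean. On every topology, we prove that the network is stable with finite mean queues if and only if each link has load below one and the mean window seen by a packet is finite. For bounded windows and loads at most $1-\epsilon$, the mean queue is $O(\epsilon^{-1}\log(1/\epsilon))$, uniformly over the file size distributions. This is sharp up to the logarithm, which can be dropped when sizes have a third moment. The same approach shows that every weighted $\alpha$-fair network with Poisson arrivals and loads below one is stable for all file size distributions with finite mean.
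\end{abstract}

\section{Introduction}
\label{sec:introduction}

Throughput formulas for TCP are usually derived for one long connection whose round trip time (RTT) is constant. For TCP Compound \cite{Tan}, Poojary and Sharma \cite{PS1} model the window as a Markov chain that takes one step per RTT. They show that its mean is of order $p^{-1/(2-k)}$ for small packet error rate $p$, where $k=3/4$, assuming negligible queuing. In \cite{PS2} they extend such models, by approximations, to a fixed set of connections in a network with queues.

In a network that carries file transfers, the number of connections is random and unbounded. The RTT is then produced by the windows, and it also sets the speed at which the windows evolve. Many files finish before their window reaches steady state, and file sizes are often heavy-tailed. Two questions arise. Can the network carry every load that fits its links? How large are the queues when it does?

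We first review what is known. Most work replaces the window process by a constant weight, so that the rates maximize a utility that depends only on the numbers of connections. For exponential file sizes, such networks are stable whenever each link has load below one \cite{dVLK,BM,Ye}. For the weighted $\alpha$-fair allocations of \cite{MW,BM}, the same statement for general file sizes is a long-standing conjecture. In \cite{Massoulie} it is proved for proportional fairness with phase-type sizes. In \cite{Bramson} the corresponding result is proved for weighted max-min fairness under moment assumptions. A fluid model for general sizes is derived in \cite{GW}, and its stability is established in \cite{PTFA,FW}. The passage to the stochastic network in \cite{PTFA} needs light tails. We know of no proof of the conjecture for heavy-tailed sizes.

Stability has also been shown without assuming that congestion control converges instantly, for price-based algorithms \cite{LSS} and for windows combined with max-weight scheduling \cite{GJS}. These results do not cover the random window process of TCP. As for queue sizes, \cite{WMSY} gives heavy-traffic bounds for weighted proportional fairness, with constant weights and phase-type sizes. For a single link with constant weights, \cite{AABN} shows that a finite mean file size is enough for a finite mean number of files.

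We now describe our results. We keep the window process of every file. The windows determine rates and delays through the equations of Mo and Walrand \cite{MW} (see also \cite{MR}), with unlimited buffers. Arrivals are Poisson and file sizes have a finite mean. The window rule must ignore the value of the RTT, or else have bounded windows and ignore it above a threshold (Assumption A in Section \ref{sec:systemmodel}).
\begin{itemize}
\item The network is stable with finite mean queues exactly when all link loads are below one and the mean window seen by a packet is finite (Theorem \ref{thm:stability}).
\item We give explicit bounds on the mean queues (Theorem \ref{thm:bounds}). For bounded windows they hold uniformly over file size distributions and are sharp up to a logarithm. For the window rule analyzed in \cite{PS1}, they give a condition under which queuing is negligible.
\item Suppose instead that the rates maximize a concave utility whose derivative obeys a mild growth condition, and that windows are bounded and ignore the RTT. Loads below one again imply stability (Theorem \ref{thm:utility}). Constant windows give the conjecture above, for Poisson arrivals and all file sizes with finite mean.
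\end{itemize}

Our starting point is a feature of the chain in \cite{PS1}: when time is counted in rounds, the window does not depend on the RTT. In this clock the network acts on a route only through the number of files that arrive per round. We prove an inequality for one route that holds however its RTT varies, and then add over the routes.

The time change is classical for a single processor sharing queue \cite{Grishechkin}. Separating the sources from the links by an energy inequality is the passivity method, used for congestion control in \cite{WA}. Lyapunov functions that integrate over residual work appear in \cite{PTFA}. The new element is an energy built from the ladder heights of a random walk. It applies to windows that rise and fall, and it works directly on the stochastic system, with no fluid limit.

Section \ref{sec:systemmodel} sets up the model. Section \ref{sec:single} treats one route. Section \ref{sec:network} proves stability and the queuing bounds, and Section \ref{sec:utility} treats utility maximizing allocations. Section \ref{sec:conclusion} concludes.

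\section{System model}
\label{sec:systemmodel}

\subsection{The network}
There are finitely many links $l$, with capacities $C_l>0$ in packets per second. The smallest and largest are $C_{\min}$ and $C_{\max}$. There are finitely many routes $r$. Each uses a nonempty set of links and has round trip propagation delay $R_r\ge0$, with $R_{\max}=\max_r R_r$.

Files arrive on the routes as independent Poisson processes of rates $\lambda_r>0$. The files of a route carry i.i.d.\ marks $\xi$, independent of everything else. The mark contains all the randomness of the file, such as its length and which of its transmissions are lost. It determines the size $\sigma>0$, the number of packets to be sent including retransmissions. We assume $\E_r\sigma<\infty$, where $\E_r$ averages over a mark of route $r$, and we put
\[
\rho_r=\lambda_r\E_r\sigma,\qquad \varrho_l=\sum_{r\ni l}\rho_r,\qquad \epsilon=\min_l\Bigl(1-\frac{\varrho_l}{C_l}\Bigr).
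\]

Each file present has a window of at least $1$. Let $N_r$ be the number of files on route $r$, let $Z_r$ be the sum of their windows, and let $Z=\sum_rZ_r$. The route rates $x_r$, the RTTs $T_r$ and the queuing delays $d_l\ge0$ satisfy
\begin{equation}
\label{eqn:MW}
\begin{gathered}
Z_r=x_rT_r,\qquad T_r=R_r+\sum_{l\in r}d_l,\\
\sum_{r\ni l}x_r\le C_l,\quad\text{with equality if }d_l>0,
\end{gathered}
\end{equation}
and $x_r=0$ if $Z_r=0$. These are the optimality conditions for maximizing $\sum_{r:Z_r>0}(Z_r\log x_r-R_rx_r)$ under the capacity constraints. Hence a solution exists and $x$ is unique. If $d$ is not unique, we take the one of least Euclidean norm. The queue at link $l$ is $C_ld_l$. From \eqref{eqn:MW},
\begin{equation}
\label{eqn:balance}
Z=\sum_rx_rR_r+\sum_lC_ld_l,\qquad
\frac{Z_r}{C_{\max}}\le T_r\le R_{\max}+\frac{Z}{C_{\min}}.
\end{equation}

A file with window $W$ sends at rate $W/T_r$ and leaves once it has sent $\sigma$ packets. Its \emph{age}, counted in rounds, grows at rate $1/T_r$. Its window is set at integer ages, as a measurable function of its mark and of the history of the network since its arrival. A file begins at most $\lceil\sigma\rceil$ rounds, so only finitely many events occur in a bounded time.

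The network starts empty and regenerates each time it becomes empty. We call it \emph{stable} if the regeneration cycle has finite mean length. In that case $\E Z$, $\E d_l$, and so on denote stationary means. By the renewal reward theorem \cite[Ch.~VI]{Asmussen}, a nonnegative regenerative quantity $Y$ satisfies $t^{-1}\int_0^tY\,ds\to\E Y$ almost surely, and the expectations converge to the same limit. In particular $\E x_r=\rho_r$.

\subsection{Window rules}
\noindent\textbf{Assumption A.} \emph{For each route there are a threshold $K_r\ge0$ and a reference window $\oW(\xi,s)$. The reference window is constant between integers on an interval $[0,\nu(\xi))$, is at least $1$ there, vanishes elsewhere, and has integral $\sigma$. If $T_r\ge K_r$ at all times since a file arrived, its window at age $s$ is $\oW(\xi,s)$. If $K_r>0$, then $R_r>0$ and all windows on the route, actual and reference, are at most a constant $W_r$.}

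\medskip
This assumption is in force throughout. Note that $\nu\le\sigma$. The mean reference window seen by a packet is
\[
\hat W_r=\frac{\E_r\int_0^\infty\oW(\xi,s)^2\,ds}{\E_r\sigma}.
\]
If the windows are at most $W_r$, then $\hat W_r\le W_r$. The case $K_r=0$ covers every rule driven only by rounds and random losses, for example Reno, High speed TCP and Scalable TCP, with or without slow start.

For TCP Compound, the mark consists of an integer length $F\ge1$ and an independent sequence of i.i.d.\ loss indicators with mean $p\in(0,1)$. The size $\sigma$ is the index of the $F$th successful transmission. The window in round $n$ is $W^{(n)}=D_n+L_n$, with $(D_0,L_0)=(0,1)$. After a round with a loss, both components are multiplied by $1-\beta$. Otherwise $L_{n+1}=L_n+1$ and
\begin{equation}
\label{eqn:full}
D_{n+1}=\begin{cases}
D_n+\bigl(\alpha (W^{(n)})^k-1\bigr)^+, & Q_{n+1}<\gamma,\\
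(D_n-\zeta Q_{n+1})^+, & Q_{n+1}\ge\gamma.
\end{cases}
\end{equation}
Here $Q_{n+1}=W^{(n)}(1-R_r/\Delta_n)$, where $\Delta_n$ is the duration of round $n$. Thus the sender knows $R_r$. We take $0<\alpha\le1$, $0<\beta<1$ and $0\le k<1$. If the queue estimate is ignored, as in the analysis of \cite{PS1}, the rule with integer windows is
\begin{equation}
\label{eqn:simple}
W\longmapsto\begin{cases}
W+\max(1,\lfloor\alpha W^k\rfloor), & \text{no loss in the round},\\
\max(1,\lfloor(1-\beta)W\rfloor), & \text{otherwise}.
\end{cases}
\end{equation}

\begin{proposition}
\label{prop:compound}
(a) Let $R_r>0$. In rule \eqref{eqn:full}, round the components down to integers and truncate them so that $L_n\ge1$ and $D_n+L_n\le W_r$. Then Assumption A holds.

(b) Rule \eqref{eqn:simple}, with no maximum window, satisfies Assumption A with $K_r=0$. Moreover $\hat W_r\le c\,p^{-1/(2-k)}$, where $c$ depends only on $k$ and $\beta$.
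\end{proposition}
\begin{proof}
(a) Fix $(D_n,L_n)$. The estimate $Q_{n+1}$ increases with $\Delta_n$, so the same branch of \eqref{eqn:full} applies for all large $\Delta_n$. On that branch the rounded value of $D_{n+1}$ is monotone in $\Delta_n$ and takes finitely many values. It is therefore eventually constant. There are finitely many states, so one threshold $K_r$ serves for all of them. If $T_r\ge K_r$ throughout a round, then $\Delta_n\ge K_r$. We take for $\oW$ the window obtained with every $\Delta_n=K_r$.

(b) The window is a function of the mark and the age. The bound on $\hat W_r$ is proved in the Appendix.
\end{proof}

The next lemma shows that only boundedly many files can depart from their reference windows. Put $b_r=W_rC_{\max}K_r$ if $K_r>0$, and $b_r=0$ otherwise.

\begin{lemma}
\label{lemma:deviation}
At any time, at most $C_{\max}K_r$ of the files present on route $r$ have seen $T_r<K_r$. Their windows add up to at most $b_r$.
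\end{lemma}
\begin{proof}
Among these files take the one that arrived last, and a time at which it saw $T_r<K_r$. All the others were present at that time. Their total number is thus at most the value of $Z_r=x_rT_r$ then, which is at most $C_{\max}K_r$.
\end{proof}

\section{A single route with a varying RTT}
\label{sec:single}
In this section we fix a route and drop the index $r$. Let $T_0=\min(R,1/C_{\max})$ if $R>0$, and $T_0=1/C_{\max}$ if $R=0$. Define the \emph{round clock}
\[
\tau(t)=\int_0^t\frac{ds}{\tilde T(s)},\qquad \tilde T=\max(T,T_0).
\]
By \eqref{eqn:balance}, $\tilde T=T$ while the route is nonempty. A file that arrived at time $t_i$ therefore has age $\tau(t)-\tau(t_i)$ as long as it is present.

A \emph{profile} is a measurable function $w(\xi,s)\ge0$ that is bounded for each $\xi$ and vanishes outside $[0,\nu(\xi))$. The main example is $w=\oW$. Given a profile, let
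\[
z_t(s)=\sum_{t_i\le t}w\bigl(\xi_i,\tau(t)-\tau(t_i)+s\bigr),\qquad s\ge0.
\]
If $T(t)<T_0$, then $R=K=0$ and the route is empty, so $z_t\equiv0$. For $w=\oW$, Lemma \ref{lemma:deviation} gives
\begin{equation}
\label{eqn:domination}
Z_r(t)\le z_t(0)+b_r.
\end{equation}

\subsection{An associated random walk}
Suppose that $m=\lambda\E\int w(\xi,s)\,ds$ is positive and finite, and fix $a\ge m$. Put
\[
f(s)=\frac{\lambda}{a}\E w(\xi,s),\qquad \theta=\int_0^\infty f=\frac ma\le1.
\]
Consider a random walk started at $0$, with symmetric step density $f(|s|)/(2\theta)$, that is killed before each step with probability $1-\theta$. Let $g$ be the possibly defective density of its first positive position. Let $U=\sum_{n\ge0}g^{*n}$ be the renewal measure of $g$, including the unit atom at $0$, and write $U(x)=U([0,x])$. We use three classical facts \cite[Ch.~XII]{Feller}:
\begin{equation}
\label{eqn:WH}
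\begin{gathered}
U=\delta_0+g*U,\qquad
g(s)=\frac12\int_{[0,\infty)}f(s+u)\,U(du),\\
\int_0^\infty g=1-\sqrt{1-\theta}.
\end{gathered}
\end{equation}
The first is the renewal equation. The second is the duality lemma. It says that the occupation measure of the walk before it becomes positive is the renewal measure of the descending ladder heights, which by symmetry is the reflection of $U$. The third is Sparre Andersen's formula for the generating function of the first ladder epoch of a symmetric walk with a density.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(0,\infty)$. Define
\begin{equation}
\label{eqn:kappa}
y^\xi(s)=\frac12\int w(\xi,s+u)\,U(du),\qquad
\kappa(w,a)=\frac\lambda a\,\E\|y^\xi\|^2.
\end{equation}
The constant $\kappa(w,a)$ does not depend on the rest of the network.

\subsection{The energy inequality}
Stopping times refer to the filtration generated by the arrivals and marks on all routes.

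\begin{proposition}
\label{prop:energy}
If $\kappa(w,a)<\infty$, then for every $t$ and every stopping time $\chi\le t$,
\begin{equation}
\label{eqn:energy}
\E\int_0^\chi z_s(0)\,ds\le a\,\E\int_0^\chi T(s)\,ds+\kappa(w,a)\,t.
\end{equation}
\end{proposition}
\begin{proof}
Let
\[
y_t(s)=\frac12\int z_t(s+u)\,U(du),\qquad V(t)=\frac{\|y_t\|^2}{a}.
\]
The second and first relations in \eqref{eqn:WH} give, respectively,
\begin{equation}
\label{eqn:two}
\lambda\E y^\xi=ag,\qquad
2\langle y_t,g\rangle=\int z_t\,d(g*U)=2y_t(0)-z_t(0).
\end{equation}

Between arrivals, the function $y_t$ shifts to the left at speed $1/\tilde T$. Hence $V$ is absolutely continuous there, with derivative $-y_t(0)^2/(a\tilde T(t))$ almost everywhere. An arrival with mark $\xi$ raises $V$ by
\[
\bigl(2\langle y_{t-},y^\xi\rangle+\|y^\xi\|^2\bigr)/a\ge0.
\]
By \eqref{eqn:two}, the compensator of these jumps has density $2\langle y_t,g\rangle+\kappa(w,a)$. Since $V(0)=0$ and $V(\chi)\ge0$, the total decrease of $V$ is at most the sum of its jumps. Therefore
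\begin{equation}
\label{eqn:dissipation}
\E\int_0^\chi\frac{y_s(0)^2}{a\tilde T(s)}\,ds\le\E\int_0^\chi2\langle y_s,g\rangle\,ds+\kappa(w,a)\,t.
\end{equation}
The right side is finite, because $\|y_s\|\le\sum_{t_i\le t}\|y^{\xi_i}\|$ and $\|g\|\le(\lambda/a)\E\|y^\xi\|<\infty$.

Next we claim that
\[
z_s(0)=2y_s(0)-2\langle y_s,g\rangle\le aT(s)+\frac{y_s(0)^2}{a\tilde T(s)}-2\langle y_s,g\rangle.
\]
If $\tilde T(s)=T(s)$, this follows from $(y_s(0)-aT(s))^2\ge0$. Otherwise $z_s\equiv0$ and it is immediate. Integrating and using \eqref{eqn:dissipation} gives \eqref{eqn:energy}.
\end{proof}

\begin{proposition}
\label{prop:kappa}
The constant in \eqref{eqn:kappa} has the following bounds.
\begin{enumerate}
\item[(a)] If $a>m$, then $\displaystyle\kappa(w,a)\le\frac{\lambda\E\|w\|^2}{4(a-m)}$.
\item[(b)] If $a>m$ and $w\le W$ for a constant $W$, then $\displaystyle\kappa(w,a)\le\frac W2\log\frac a{a-m}$.
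\item[(c)] If $\E[(1+\nu)^2\|w\|^2]<\infty$, then $\kappa(w,m)<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Minkowski's inequality gives $\|y^\xi\|\le\frac12U(\nu)\|w\|$. By \eqref{eqn:WH}, the total mass of $U$ is $(1-\theta)^{-1/2}$ when $\theta<1$, which proves (a). Every renewal function satisfies $U(x)\le c(1+x)$ for some $c$, which proves (c).

For (b), expand the square in \eqref{eqn:kappa} and use
\[
w(\xi,s+u)\,w(\xi,s+v)\le W\,w\bigl(\xi,s+\max(u,v)\bigr).
\]
This gives
\[
\kappa(w,a)\le\frac W4\iint\Bigl(\int_{\max(u,v)}^\infty f\Bigr)U(du)\,U(dv)
=\frac W4\int_0^\infty f(x)\,U(x)^2\,dx.
\]
Restarting the renewal process at its first point in $[v,\infty)$ shows that $U([v,x])\le U(x-v)$. Hence
\[
U(x)^2\le2\int_{[0,x]}U([v,x])\,U(dv)\le2\int_{[0,x]}U(x-v)\,U(dv).
\]
Substituting $s=x-v$ and using the second relation in \eqref{eqn:WH}, we obtain
\[
\int_0^\infty f(x)\,U(x)^2\,dx\le4\int_0^\infty g(s)\,U(s)\,ds.
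\]
Let $G(s)=\int_0^sg$. A sum of $n$ ladder heights is at most $s$ only if each of them is. Thus $U(s)\le\sum_{n\ge0}G(s)^n=1/(1-G(s))$, and
\[
\int_0^\infty gU\le\int_0^\infty\frac{g}{1-G}=-\log\sqrt{1-\theta}=\frac12\log\frac a{a-m}.
\]
These three estimates together prove (b).
\end{proof}

\section{Stability and queuing in the network}
\label{sec:network}
We first show that a network whose RTTs are often moderate is stable. Only the first moment of the file sizes is used.

\begin{lemma}
\label{lemma:empty}
Suppose that $\sum_rx_r\ge v>0$ whenever the network is nonempty. Suppose also that for some $T^*$ and all $t$, the expected time in $[0,t]$ during which $\max_rT_r\le T^*$ is at least $t/2$. Then the network is stable.
\end{lemma}
\begin{proof}
Call a time \emph{good} if $\max_rT_r\le T^*$. At a good time each route has at most $C_{\max}T^*$ files, and every file sends at rate at least $1/T^*$. A file of size $\sigma$ is therefore present for at most $\sigma T^*$ units of good time. Choose $S$ with
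\[
T^*\sum_r\lambda_r\E_r[\sigma;\sigma>S]\le\tfrac14.
\]
Then the expected good time in $[0,t]$ with no file larger than $S$ present is at least $t/4$.

At such a time the remaining work is at most a constant $B_0$. With probability $\exp(-\sum_r\lambda_rB_0/v)$, independently of the past, no file arrives in the next $B_0/v$ seconds, and the network is empty at the end of that interval. Hence the expected time spent empty in $[0,t]$ is at least a positive multiple of $t$ for large $t$.

Each regeneration cycle contains one empty period, of mean $1/\sum_r\lambda_r$. If the cycle length had infinite mean, the elementary renewal theorem would make the expected empty time $o(t)$. So the mean is finite.
\end{proof}

\begin{theorem}
\label{thm:stability}
Consider the model of Section \ref{sec:systemmodel}, with Assumption A and file sizes of finite mean. The network is stable with $\E Z<\infty$ if and only if
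\[
\varrho_l<C_l\ \text{ for every link}\qquad\text{and}\qquad \hat W_r<\infty\ \text{ for every route}.
\]
In that case the mean queues, numbers of files and download times are finite.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $a_r=(1+\epsilon)\rho_r$. By Proposition \ref{prop:kappa}(a), $\kappa_r=\kappa(\oW,a_r)$ is finite. By \eqref{eqn:MW} and \eqref{eqn:balance},
\[
\sum_ra_rT_r=\sum_ra_rR_r+(1+\epsilon)\sum_l\varrho_ld_l\le\sum_ra_rR_r+(1-\epsilon^2)Z.
\]
Let $\chi$ be the smaller of $t$ and the first time at which the integral of $Z$ reaches $n$. Add \eqref{eqn:energy} over the routes and use \eqref{eqn:domination}. Since $\int_0^\chi Z\le n$, we may rearrange to get
\[
\epsilon^2\,\E\int_0^\chi Z\,ds\le t\sum_r(a_rR_r+\kappa_r+b_r).
\]
Letting $n\to\infty$ gives $\E\int_0^tZ\,ds\le Bt$ for a constant $B$.

By Markov's inequality and \eqref{eqn:balance}, the second hypothesis of Lemma \ref{lemma:empty} holds with $T^*=R_{\max}+2B/C_{\min}$. When the network is nonempty we have $Z\ge1$, so
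\[
\sum_rx_r\ge\frac Z{R_{\max}+Z/C_{\min}}\ge\frac1{R_{\max}+1/C_{\min}}.
\]
Hence the network is stable and $\E Z\le B$. The last assertion follows from $C_ld_l\le Z$, $N_r\le Z$ and Little's law.

\emph{Necessity.} A stable network is empty for a positive fraction of time, so $\varrho_l=\sum_{r\ni l}\E x_r<C_l$. If $K_r>0$, then $\hat W_r\le W_r$. If $K_r=0$, a file with window $W$ sees $T_r\ge W/C_{\max}$. Its contribution to the time integral of $Z_r$ is then at least $\int\oW(\xi,s)^2ds/C_{\max}$. The law of large numbers gives $\E Z_r\ge\rho_r\hat W_r/C_{\max}$.
\end{proof}

By Proposition \ref{prop:compound}, the condition on $\hat W_r$ holds for both versions of TCP Compound considered there. Different routes may use different rules. We now bound the queues.

\begin{theorem}
\label{thm:bounds}
Suppose that the two conditions of Theorem \ref{thm:stability} hold. Then
\begin{equation}
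\label{eqn:main}
\E Z_r\le\rho_r\E T_r+b_r+e_r,\qquad
\sum_l(C_l-\varrho_l)\,\E d_l\le\sum_r(b_r+e_r),
\end{equation}
where, separately for each route, $e_r$ may be any of the following:
\begin{enumerate}
\item[(a)] $\bigl(\hat W_r\,\rho_r\E T_r\bigr)^{1/2}$;
\item[(b)] $\dfrac{W_r}2\Bigl[1+\log\Bigl(1+\dfrac{2\rho_r\E T_r}{W_r}\Bigr)\Bigr]$, if the windows are at most $W_r$;
\item[(c)] the constant $\kappa(\oW,\rho_r)$, which is finite if the windows are bounded and $\E_r\sigma^3<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $w=\oW$ and $\chi=t$ in \eqref{eqn:energy}, use \eqref{eqn:domination}, divide by $t$ and let $t\to\infty$. For every $a\ge\rho_r$ this gives
\begin{equation}
\label{eqn:stationary}
\E Z_r\le a\,\E T_r+\kappa(\oW,a)+b_r.
\end{equation}
Note that $0<\E T_r<\infty$. Apply parts (a), (b) and (c) of Proposition \ref{prop:kappa} with $a-\rho_r$ equal to
\[
\frac12\Bigl(\frac{\rho_r\hat W_r}{\E T_r}\Bigr)^{1/2},\qquad \frac{W_r}{2\E T_r},\qquad 0,
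\]
respectively. In the last case, bounded windows give $(1+\nu)^2\|\oW\|^2\le W_r\sigma(1+\sigma)^2$. This proves the first inequality. The second follows on summing over routes, because \eqref{eqn:balance} and $\E x_r=\rho_r$ give
\begin{equation}
\label{eqn:identity}
\sum_r(\E Z_r-\rho_r\E T_r)=\sum_l(C_l-\varrho_l)\,\E d_l.
\end{equation}
\end{proof}

\begin{corollary}
\label{coro:uniform}
If $\epsilon>0$ and the windows on each route $r$ are at most $W_r$, then for all file size distributions with finite mean,
\begin{equation}
\label{eqn:uniform}
\sum_lC_l\E d_l\le\sum_r\Bigl(\rho_rR_r+\frac{2b_r+W_r\log(1+2/\epsilon)}\epsilon\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
Use \eqref{eqn:stationary} with $a=(1+\epsilon/2)\rho_r$, Proposition \ref{prop:kappa}(b) and \eqref{eqn:identity}. They give
\[
\sum_l\Bigl(C_l-\bigl(1+\tfrac\epsilon2\bigr)\varrho_l\Bigr)\E d_l
\le\sum_r\Bigl(\tfrac\epsilon2\rho_rR_r+b_r+\tfrac{W_r}2\log(1+2/\epsilon)\Bigr).
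\]
The coefficient of $\E d_l$ is at least $\epsilon C_l/2$.
\end{proof}

With constant windows $W_r$ and $R_r=0$, the allocation \eqref{eqn:MW} is weighted proportional fairness, and \eqref{eqn:uniform} becomes
\[
\sum_rW_r\E N_r\le\frac{\log(1+2/\epsilon)}\epsilon\sum_rW_r.
\]
For one route on one link this is processor sharing, where the left side equals $W_r(1-\epsilon)/\epsilon$. So the bound is sharp up to the logarithm. The bounds of \cite{WMSY} are more precise for fixed phase-type sizes as $\epsilon\to0$. Ours holds at every load below one and for every size distribution with finite mean.

With a third moment, the order $1/\epsilon$ is exact on every topology.

\begin{corollary}
\label{coro:order}
Fix the routes and the traffic. Suppose that $K_r=0$, that the windows are bounded and that $\E_r\sigma^3<\infty$ for all $r$. There are $c_1,c_2>0$ such that, for all capacities with $\epsilon>0$ small enough,
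\[
c_1/\epsilon\le\sum_lC_l\E d_l\le c_2/\epsilon.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:bounds}(c).

For the lower bound take the profile $w(\xi,s)=\int_s^\infty\oW(\xi,u)\,du$, $s\ge0$. Then $z_t(0)$ is the remaining work on the route, and $\int w\le\sigma^2$ and $\|w\|^2\le\sigma^3$. Propositions \ref{prop:energy} and \ref{prop:kappa}(a), with $a=2m$, show that the mean remaining work on route $r$ is at most $c(1+\E T_r)$. The constant $c$ does not depend on the capacities.

Let $l$ be a link with $\varrho_l=(1-\epsilon)C_l$. The total work of the routes through $l$ drains at rate at most $C_l$, so it dominates the workload of the corresponding M/G/1 queue. By the Pollaczek--Khinchine formula, that workload has mean
\[
\frac{1-\epsilon}{2\epsilon\varrho_l}\sum_{r\ni l}\lambda_r\E_r\sigma^2.
\]
Hence some $\E T_r$ is at least a constant times $1/\epsilon$. Every link of that route has capacity at least $\rho_r$, and the lower bound follows.
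\end{proof}

Finally, we give a condition under which queuing is negligible, as is assumed in \cite{PS1}.

\begin{corollary}
\label{coro:negligible}
Fix the routes, the $R_r$, and numbers $C_l$ and $\rho_r$ with $\epsilon>0$. Consider the network with capacities $nC_l$ and loads $n\rho_r$, in which every file uses rule \eqref{eqn:simple} with packet error rate $p$. Put $\delta=1/(n\,p^{1/(2-k)})$. Then
\[
\sum_l\E d_l\le c\,(\sqrt\delta+\delta),
\]
where $c$ does not depend on $n$, $p$ or the file size distributions.
\end{corollary}
\begin{proof}
Let $D=\sum_l\E d_l$, which is finite by Theorem \ref{thm:stability}. Theorem \ref{thm:bounds}(a) and Proposition \ref{prop:compound}(b) give $D\le c'\sqrt{\delta(R_{\max}+D)}$. Solving for $D$ gives the result.
\end{proof}

For $k=3/4$, the mean queuing delay therefore tends to zero as $np^{4/5}\to\infty$.

\section{Utility maximizing allocations}
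\label{sec:utility}
When sharing is governed by congestion losses, the usual flow-level model replaces \eqref{eqn:MW} by a utility maximization. We now let the rates maximize
\begin{equation}
\label{eqn:NUM}
\sum_{r:Z_r>0}Z_r\,J_r(x_r/Z_r)\qquad\text{subject to}\qquad\sum_{r\ni l}x_r\le C_l\ \text{ for all }l,
\end{equation}
with $x_r=0$ on empty routes. Each $J_r$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$. We assume that the increasing function $\phi_r(T)=J_r'(1/T)$ satisfies
\begin{equation}
\label{eqn:growth}
\phi_r(T)\to\infty\quad\text{and}\quad\log\phi_r(T)=o(T)\qquad\text{as }T\to\infty.
\end{equation}
The first condition makes $x_r$ positive on nonempty routes. We put $T_r=Z_r/x_r$ on these routes and $T_r=T_0=1/C_{\max}$ on the others, so that $T_r\ge T_0$ always. Files send and age as before.

Windows equal to $1$ and $J_r'(v)=c_rv^{-\eta_r}$, with $c_r,\eta_r>0$, give the weighted $\alpha$-fair allocations. The fairness exponent $\eta_r$ may depend on the route. The response function of TCP Compound in \cite{PS1} corresponds to $\eta_r=2-k$, and that of Reno to $\eta_r=2$.

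\begin{theorem}
\label{thm:utility}
Let the rates be given by \eqref{eqn:NUM}, with \eqref{eqn:growth}. Suppose that arrivals are Poisson, file sizes have finite mean, windows are bounded, and $K_r=0$ for all $r$. If $\varrho_l<C_l$ for every link, the network is stable and $\E\phi_r(T_r)<\infty$ for all $r$. In particular, every weighted $\alpha$-fair network is stable under these conditions, with $\E N_r^{\eta_r}<\infty$.
\end{theorem}
\begin{proof}
Choose $\delta>0$ with $(1+3\delta)\varrho_l\le C_l$ for all $l$. The rates $(1+3\delta)\rho_r$ are feasible, so the optimality of $x$ gives
\[
\sum_{r:Z_r>0}\phi_r(T_r)\bigl(x_r-(1+3\delta)\rho_r\bigr)\ge0.
\]
Including the empty routes, and putting $c_0=(1+3\delta)\sum_r\rho_r\phi_r(T_0)$, we get
\begin{equation}
\label{eqn:optimality}
\delta\sum_r\rho_r\phi_r(T_r)\le c_0+\sum_r\phi_r(T_r)\bigl(x_r-(1+2\delta)\rho_r\bigr).
\end{equation}
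Fix a time $t$ and a route, and drop the index $r$. We show that
\[
I=\int_0^t\phi(T)\bigl(x-(1+2\delta)\rho\bigr)\,ds
\]
satisfies $\E I^+\le c_1t$, with $c_1$ independent of $t$.

\emph{Change of clock.} Let $\tau(s)=\int_0^s1/T$. Put $\hat T(u)=T(\tau^{-1}(u))$ for $0\le u\le\tau(t)$, and $\hat T(u)=0$ elsewhere. Let $f(s)=\E\oW(\xi,s)/\E\sigma$, which is a probability density. For $u\ge0$ define
\[
\hat Z(u)=\sum_{t_i\le t}\oW\bigl(\xi_i,u-\tau(t_i)\bigr),\qquad
\Lambda(u)=\rho\int_0^tf\bigl(u-\tau(s)\bigr)\,ds=\rho\,(f*\hat T)(u),
\]
and $X(u)=\hat Z(u)-(1+\delta)\Lambda(u)$. Then $\int_0^\infty\Lambda=\rho t$. For $u\le\tau(t)$, $\hat Z(u)$ is the total window of the route at time $\tau^{-1}(u)$. Since $ds=\hat T\,du$,
\begin{equation}
\label{eqn:split}
I=(1+\delta)\rho\int_0^{\tau(t)}\phi(\hat T)\,(f*\hat T-\hat T)\,du
+\int_0^{\tau(t)}\phi(\hat T)\,(X-\delta\rho\hat T)\,du.
\end{equation}
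Both integrals are finite on every sample path.

\emph{The first integral is at most zero.} This is a convexity inequality familiar from control theory \cite{ZF}. Redefine $\phi$ to equal $\phi(T_0)$ on $[0,T_0]$, and let $\Phi(T)=\int_0^T\phi$. The function $\Phi$ is convex and nonnegative, and $\Phi(0)=0$. By convexity and Jensen's inequality,
\[
\phi(\hat T)\,(f*\hat T-\hat T)\le\Phi(f*\hat T)-\Phi(\hat T)\le f*\Phi(\hat T)-\Phi(\hat T).
\]
The integral of $f*\Phi(\hat T)$ over $[0,\tau(t)]$ is at most that of $\Phi(\hat T)$, which proves the claim.

\emph{The second integral.} Let $W$ bound the windows. Choose $c>0$ with $e^{cw}-1\le c(1+\delta)w$ for $0\le w\le W$. Fix $u$. The function $H(s,\xi)=c\,\oW(\xi,u-\tau(s))$ is predictable, because $\tau$ is continuous and adapted. Hence
\[
\exp\Bigl(\sum_{t_i\le s}H(t_i,\xi_i)-\lambda\int_0^s\E_\xi\bigl[e^{H(s',\xi)}-1\bigr]\,ds'\Bigr),\qquad s\le t,
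\]
is a nonnegative local martingale started at $1$. Here $\E_\xi$ averages over the mark only. By the choice of $c$, its value at $s=t$ is at least $e^{cX(u)}$. Therefore $\E e^{cX(u)}\le1$, and
\[
\E\bigl(e^{cX(u)}-1\bigr)^+\le\E\bigl(1-e^{cX(u)}\bigr)^+\le c\,\E X(u)^-\le c(1+\delta)\,\E\Lambda(u).
\]
Integrating over $u$ gives
\begin{equation}
\label{eqn:noise}
\E\int_0^\infty\bigl(e^{cX(u)}-1\bigr)^+du\le c(1+\delta)\rho t.
\end{equation}
The second integrand in \eqref{eqn:split} is positive only if $\hat T<X/(\delta\rho)$. It is thus at most $X^+\phi(X^+/(\delta\rho))$. By \eqref{eqn:growth}, this is at most a constant times $(e^{cX}-1)^+$. Now \eqref{eqn:noise} gives $\E I^+\le c_1t$.

\emph{Conclusion.} Integrating \eqref{eqn:optimality} yields $\E\int_0^t\sum_r\phi_r(T_r)\,ds\le Bt$ for a constant $B$. Each $\phi_r$ tends to infinity, so Markov's inequality supplies the $T^*$ of Lemma \ref{lemma:empty}. The utilities are strictly increasing, so some link is full whenever the network is nonempty, and we may take $v=C_{\min}$.

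The proof of Lemma \ref{lemma:empty} uses the allocation only through the capacity constraints and the relation $Z_r=x_rT_r$, so it applies here. The network is therefore stable, and $\E\phi_r(T_r)\le B$. The last assertion follows from $N_r\le C_{\max}T_r$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have studied file transfers that each run their own window process in a general network. In the Mo--Walrand model with Poisson arrivals and under Assumption A, loads below one and a finite mean window per packet characterize stability with finite mean queues. For bounded windows, heavy tails in the file sizes raise the mean queue above the order $1/\epsilon$ by at most a logarithmic factor. The same change of clock gives the stability of weighted $\alpha$-fair networks for all file sizes with finite mean.

These results concern flow-level models, in which delays adjust to the windows at once and acknowledgements do not queue. They make no claim about packet-level FIFO networks, where queue dynamics can cause oscillations \cite{AS}. Assumption A does not cover senders that estimate the propagation delay from their own RTT samples. We do not know whether the logarithm in Corollary \ref{coro:uniform} is needed.

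\appendix
\section{Appendix}
\begin{proof}[Proof of the bound in Proposition \ref{prop:compound}(b)]
Continue the chain \eqref{eqn:simple} beyond the end of the file, using the remaining loss indicators. Let
\[
\Gamma(W)=W^{2-k}+p^kW^2.
\]
A round without loss raises $W$ by at most $W^k$. It therefore raises $\Gamma$ by at most $4W+3p^kW^{1+k}$. A round has a loss with probability $1-(1-p)^W\ge\frac12\min(1,pW)$, and the new value of $\Gamma$ is then at most $(1-\beta)\Gamma(W)+2$. So the mean increment of $\Gamma$ is at most
\[
6W+3p^kW^{1+k}-\tfrac\beta2\min(1,pW)\,\Gamma(W).
\]

Let $M=(12/\beta)^{1/(1-k)}$. If $pW\le M$, the middle term is at most $3M^kW$. If $pW>M$, then $W>M$, and the middle term is at most $\frac\beta4p^kW^2\le\frac\beta4\min(1,pW)\Gamma(W)$.

Put $q=p^{1/(2-k)}$. We claim that
\[
\min(1,pW)\,\Gamma(W)\ge qW^2-W.
\]
For $pW\le1$, the left side is at least $W(qW)^{2-k}\ge W(qW-1)$. For $pW>1$, it is at least $p^kW^2\ge qW^2$, because $k\le1/(2-k)$. The mean increment of $\Gamma$ is therefore at most
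\[
(7+3M^k)\,W-\tfrac\beta4\,qW^2.
\]

Let $n^*$ be the number of rounds that the file begins. The event $\{n<n^*\}$ depends only on $F$ and on the losses in rounds $0,\dots,n-1$. We may thus sum the mean increments over $n<\min(n^*,j)$ and let $j\to\infty$. Since $\Gamma\ge0$ and $\Gamma(1)\le2$,
\[
\tfrac\beta4\,q\,\E\sum_{n<n^*}\bigl(W^{(n)}\bigr)^2\le2+(7+3M^k)\,\E\sum_{n<n^*}W^{(n)}.
\]
The windows before the last round add up to at most $\sigma$. The last window is $1$ or at most twice the previous one. Hence the sum on the right is at most $3\sigma$. As $\sigma\ge1$, we obtain
\[
\hat W_r\le\frac4\beta\,(23+9M^k)\,p^{-1/(2-k)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Tan} K. Tan, J. Song, Q. Zhang and M. Sridharan, ``A Compound TCP approach for high-speed and long distance networks,'' in \emph{Proc. IEEE INFOCOM}, 2006.
\bibitem{PS1} S. Poojary and V. Sharma, ``Asymptotic approximations for TCP Compound,'' arXiv:1511.01344, 2015.
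\bibitem{PS2} S. Poojary and V. Sharma, ``Analysis of multiple flows using different high speed TCP protocols on a general network,'' arXiv:1602.06653, 2016.
\bibitem{dVLK} G. de Veciana, T.-J. Lee and T. Konstantopoulos, ``Stability and performance analysis of networks supporting elastic services,'' \emph{IEEE/ACM Trans. Netw.}, vol. 9, 2001.
\bibitem{BM} T. Bonald and L. Massouli\'e, ``Impact of fairness on Internet performance,'' in \emph{Proc. ACM SIGMETRICS}, 2001.
\bibitem{Ye} H.-Q. Ye, ``Stability of data networks under an optimization-based bandwidth allocation,'' \emph{IEEE Trans. Automat. Control}, vol. 48, 2003.
\bibitem{MW} J. Mo and J. Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Netw.}, vol. 8, 2000.
\bibitem{Massoulie} L. Massouli\'e, ``Structural properties of proportional fairness: stability and insensitivity,'' \emph{Ann. Appl. Probab.}, vol. 17, 2007.
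\bibitem{Bramson} M. Bramson, ``Network stability under max-min fair bandwidth sharing,'' \emph{Ann. Appl. Probab.}, vol. 20, 2010.
\bibitem{GW} H. C. Gromoll and R. J. Williams, ``Fluid limits for networks with bandwidth sharing and general document size distributions,'' \emph{Ann. Appl. Probab.}, vol. 19, 2009.
\bibitem{PTFA} F. Paganini, A. Tang, A. Ferragut and L. L. H. Andrew, ``Network stability under alpha fair bandwidth allocation with general file size distribution,'' \emph{IEEE Trans. Automat. Control}, vol. 57, 2012.
\bibitem{FW} Y. Fu and R. J. Williams, ``Stability of a subcritical fluid model for fair bandwidth sharing with general file size distributions,'' \emph{Stochastic Systems}, vol. 10, 2020.
\bibitem{LSS} X. Lin, N. B. Shroff and R. Srikant, ``On the connection-level stability of congestion-controlled communication networks,'' \emph{IEEE Trans. Inform. Theory}, vol. 54, 2008.
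\bibitem{GJS} J. Ghaderi, T. Ji and R. Srikant, ``Flow-level stability of wireless networks: separation of congestion control and packet scheduling,'' arXiv:1209.5464, 2012.
\bibitem{WMSY} W. Wang, S. T. Maguluri, R. Srikant and L. Ying, ``Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies,'' \emph{Math. Oper. Res.}, vol. 47, 2022.
\bibitem{AABN} K. Avrachenkov, U. Ayesta, P. Brown and R. N\'u\~nez-Queija, ``Discriminatory processor sharing revisited,'' in \emph{Proc. IEEE INFOCOM}, 2005.
\bibitem{MR} L. Massouli\'e and J. Roberts, ``Bandwidth sharing: objectives and algorithms,'' \emph{IEEE/ACM Trans. Netw.}, vol. 10, 2002.
\bibitem{Grishechkin} S. Grishechkin, ``On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes,'' \emph{Adv. Appl. Probab.}, vol. 24, 1992.
\bibitem{WA} J. T. Wen and M. Arcak, ``A unifying passivity framework for network flow control,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.
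\bibitem{Asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{ZF} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{AS} M. Andrews and A. Slivkins, ``Oscillations with TCP-like flow control in networks of queues,'' arXiv:0812.1321, 2008.
\end{thebibliography}
\end{document}
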